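Claude

*Autonomous unpublished manuscript*

Research Article

# A Mean-Age Stability Threshold for the Consensus-Based Distributed LMS Algorithm at Small Step-Sizes

The consensus-based distributed least mean-square (D-LMS) algorithm is known to be mean-square error (MSE) stable at small step-sizes when regressors are white Gaussian and messages arrive at once. This paper extends that result to delayed and lost messages and to dependent, non-Gaussian data, and supplies a converse. Regressors are assumed to have bounded conditional fourth moments, message ages to have geometric conditional tails, and both to obey a uniform law of large numbers. An explicit number $\gamma_*$ is computed from the graph, the algorithm's gains, the regressor covariances, and the *mean* ages. At all sufficiently small step-sizes, D-LMS is MSE stable if $\gamma_*>0$, and exponentially unstable from almost every initial estimate if $\gamma_*<0$. For example, with nonsingular local covariances and independent losses at a common rate, loss probabilities up to $1/2$ are tolerated on every connected graph. Any larger probability causes instability once the penalty coefficient is large. Raising one gain restores stability for any mean ages, provided the covariances have a nonsingular sum. For stationary ages, white noise, and a constant or random-walk parameter, the steady-state (s.s.) error covariance is also found to leading order.

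## 1. Introduction

An ad hoc wireless sensor network (WSN) has no fusion center. Sensors that track a common parameter must therefore combine local adaptation with messages from their neighbors. In diffusion LMS these messages are estimates [4]. In D-LMS, which derives from the alternating-direction method of multipliers (AD-MoM), they also include Lagrange multipliers [1, 2]. Radio links delay and drop messages, and the simplest response is to reuse the last one received. This raises the question of whether a small step-size still guarantees stability.

Mateos, Schizas, and Giannakis proved that D-LMS over noisy but instantaneous links is MSE stable at sufficiently small step-sizes [1, Proposition 10]. They assumed white Gaussian regressors with a nonsingular covariance at every sensor. Their simulations suggested that the conclusions persist for correlated data, and they left delays outside their scope. For a variant with bridge sensors, correlated regressors are treated in [2] through weak stochastic boundedness. Related primal-dual recursions with singular local covariances are analyzed in [3], for white data and instantaneous links.

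More is known for filters without multipliers. General stochastic regressors are covered by cooperative excitation conditions [5, 6], and diffusion LMS with white data remains stable at small step-sizes under arbitrary constant delays [7]. In distributed optimization, suitably relaxed or retuned primal-dual methods converge despite delays [8, 9] or packet losses [10], while disagreement about dual variables can prevent convergence [11]. These works do not locate the stability boundary of D-LMS.

The present paper locates that boundary at small step-sizes, under the moment, tail, and averaging assumptions (a1)–(a3) of Section 4. Its main result, Proposition 6, contains the stability result of [1] and strengthens it in three ways.

(i) Messages may have random, unbounded, link-dependent ages. Regressors may be non-Gaussian, dependent in space and time, and locally rank-deficient.

(ii) The sufficient condition $\gamma_*>0$ has a converse. Only the borderline $\gamma_*=0$ is left undecided.

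(iii) The exponential rate of the noise-free mean-square error is identified as $2\mu\gamma_*+o(\mu)$, where $\mu$ is the step-size.

For example, suppose that all links have mean age $\bar d$ and all regressor covariances equal $I_p$. The threshold is then $\bar d=1+2/(c\lambda_J)$, where $c$ is the penalty coefficient and $\lambda_J$ is the largest Laplacian eigenvalue. Above it, D-LMS is unstable at *every* sufficiently small step-size, in contrast with diffusion LMS. Under an additional noise model, Section 5.3 gives the s.s. error to leading order.

The mechanism is classical: a delayed restoring force acts as negative damping [12], which also produces delay margins in second-order consensus [13]. The proofs combine block averaging [14], a normal-form transformation [15], and an exponential dichotomy argument [16]. To our knowledge, the resulting mean-square criterion and s.s. formulas are new. Sections 2 and 3 describe the model and the algorithm, and Section 6 gives examples.

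*Notation 1.* The symbols $\otimes$, $(\cdot)^*$, $(\cdot)^\dagger$, and $\mathrm{bdiag}$ stand for Kronecker product, conjugate transpose, pseudo-inverse, and block diagonal matrix, and $\iota:=\sqrt{-1}$. A semicolon stacks vectors, $[w]_j$ is the $j$th $p\times1$ block of $w$, and $\mathbb 1\{\cdot\}$ is an indicator. The 2-norm is $\|\cdot\|$, and $\|w\|_E:=(E\|w\|^2)^{1/2}$. Constants $C$ may change from line to line. They do not depend on time, $\mu$, the initial state, or the disturbances.

## 2. Network Model and Estimation Problem Statement

Sensors $j=1,\dots,J$, with $J\ge2$, form a connected undirected graph. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_J$. Sums over $i$ run over the neighborhood $\mathcal N_j$, which excludes $j$. At each instant, sensor $j$ acquires a regressor $h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$. The goal is to track a parameter $s_0(t)\in\mathbb R^p$ at every sensor.

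Sensor $j$ keeps an estimate $s_j(t)$ and a multiplier $v_{ji}(t)$ for each neighbor $i$. What it knows about that neighbor at time $t$ is

$$\hat s_{ji}(t)=s_i(t-a_{ji}(t))+\eta_{ji}(t),\qquad \hat v_{ji}(t)=v_{ij}(t-b_{ji}(t))+\bar\eta_{ji}(t).\tag{1}$$

Here $\eta_{ji},\bar\eta_{ji}$ are link noises, and the integers $a_{ji}(t),b_{ji}(t)\ge0$ are the *ages* of the stored messages, in the sense of [17]. Initial values $s_j(0)$ and $v_{ji}(-1)$ are deterministic and are extended as constants to earlier times.

## 3. The D-LMS Algorithm with Stale Messages

Given $\mu,c,\beta>0$, iteration $t\geq 0$ at sensor $j$ is

$$v_{ji}(t)=v_{ji}(t-1)+\tfrac c2\big(s_j(t)-\hat s_{ji}(t)\big),\tag{2}$$

$$s_j(t+1)=s_j(t)+\mu\Big[2h_j(t+1)e_j(t+1)-\sum_i\big(v_{ji}(t)-\hat v_{ji}(t)\big)-\beta c\sum_i\big(s_j(t)-\hat s_{ji}(t)\big)\Big],\tag{3}$$

where $e_j(t+1):=x_j(t+1)-h_j^T(t+1)s_j(t)$.

*Remark 1 (The gain $\beta$).* With $\beta=1$ and zero ages, (2)–(3) are recursions (13)–(14) of [1]. Choosing $\beta>1$ slows the multipliers relative to the consensus term, in the spirit of the relaxations in [8, 10]. It requires no additional communication.

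## 4. Analysis Preliminaries

The regressors, ages, noises, and parameter are given processes that do not depend on $\mu$ or on the initialization. Let $\zeta(t+1):=s_0(t+1)-s_0(t)$. Fix a filtration $\{\mathcal F_t\}_{t\ge0}$ for which $s_0(0)$ is $\mathcal F_0$-measurable and all inputs to iteration $t$ are $\mathcal F_{t+1}$-measurable. These inputs are $h_j(t+1)$, $x_j(t+1)$, $\zeta(t+1)$, and the ages and link noises at time $t$.

### 4.1. Error-Form D-LMS

The first assumption concerns the observations and disturbances.

**(a1)** *It holds that $x_j(t+1)=h_j^T(t+1)s_0(t)+\epsilon_j(t+1)$ and $\|s_0(0)\|_E<\infty$. The disturbances $h_j(t)\epsilon_j(t)$, $\eta_{ji}(t)$, $\bar\eta_{ji}(t)$, and $\zeta(t)$ have second moments bounded in $t$.*

Disturbances may thus be biased, colored, and dependent on the regressors.

Let $L_c:=cL\otimes I_p$, $S:=L_c^{1/2}$, and $H(t):=\mathrm{bdiag}\big(h_j(t+1)h_j^T(t+1)\big)$. We use a rescaled version of the state in [1]. Stack the errors $y_j(t):=s_j(t)-s_0(t)$ in $y(t)$, and define $q(t)\in\mathrm{range}(L_c)$ by

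$$[Sq(t)]_j=\sqrt\mu\sum_i\big(v_{ji}(t-1)-v_{ij}(t-1)\big).$$

This is possible because the right-hand sides sum to zero over $j$. The state is $z:=[y;q]\in\mathcal Z:=\mathbb R^{Jp}\times\mathrm{range}(L_c)$.

Collect the link noises $\eta_{ji}$ in $\eta$, and put

$$[\xi_1(t)]_j:=\sqrt\mu\Big(2h_j(t+1)\epsilon_j(t+1)+\sum_i\bar\eta_{ji}(t)\Big),\qquad [\xi_2(t)]_j:=-\frac c2\sum_i\big(\eta_{ji}(t)-\eta_{ij}(t)\big),$$

$$\sigma:=\sup_{t\ge0}\Big(\|\xi_1(t)\|_E+\|\eta(t)\|_E+\mu^{-1/2}\|\zeta(t+1)\|_E\Big).$$

Staleness enters through the increments $\delta_j(t):=(s_j(t+1)-s_j(t))/\sqrt\mu$ and $g_{ji}(t):=v_{ji}(t)-v_{ji}(t-1)$. Define

$$\phi_{ji}(t):=\sum_{n=1}^t\mathbb 1\{a_{ji}(t)\ge n\}\,\delta_i(t-n),\qquad \psi_{ji}(t):=\sum_{n=0}^t\mathbb 1\{b_{ji}(t)>n\}\,g_{ij}(t-n),\tag{4}$$

$$[f_1(t)]_j:=\sum_i\big(\psi_{ji}(t)+2\beta g_{ji}(t)\big),\qquad [f_2(t)]_j:=\frac c2\sum_i\big(\phi_{ji}(t)-\phi_{ij}(t)\big).\tag{5}$$

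**Lemma 2.** *Under (a1) and for $t\ge0$,*

$$g_{ji}(t)=\tfrac c2\big(y_j(t)-y_i(t)-\eta_{ji}(t)+\sqrt\mu\,\phi_{ji}(t)\big),\tag{6}$$

$$q(t+1)=q(t)+\sqrt\mu\big(Sy(t)+S^\dagger\xi_2(t)\big)+\mu S^\dagger f_2(t),\tag{7}$$

$$\delta(t)=-Sq(t+1)+\xi_1(t)-\sqrt\mu\big(2H(t)y(t)+f_1(t)\big),\tag{8}$$

$$y(t+1)=y(t)+\sqrt\mu\,\delta(t)-1_J\otimes\zeta(t+1).\tag{9}$$

*Proof.* Telescoping gives $\hat s_{ji}=s_i-\sqrt\mu\,\phi_{ji}+\eta_{ji}$ and $\hat v_{ji}=v_{ij}-\psi_{ji}+\bar\eta_{ji}$. The first identity and (2) yield (6). Summing $g_{ji}-g_{ij}$ over $i$ yields (7), since $\xi_2,f_2\in\mathrm{range}(L_c)$. For (8), insert the second identity, $c(s_j-\hat s_{ji})=2g_{ji}$, and (a1) into (3). Equation (9) follows from the definitions. ∎

The system (4)–(9) is linear in $z(0)$ and the disturbances. Its solution is therefore the sum of a *zero-input* response (no disturbances) and a *zero-state* response ($z(0)=0$).

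### 4.2. Performance Metrics and Statistical Assumptions

The mean-square deviation is $\mathrm{MSD}(t):=J^{-1}\|y(t)\|_E^2$. We call D-LMS *MSE stable* if $\sup_t\mathrm{MSD}(t)<\infty$ for every initialization.

A sequence $Z(t)$ has *long-run mean* $\bar Z$ if $\bar Z$ is deterministic and there are numbers $\varpi_N\to0$ such that, almost surely and for all $t\ge0$ and $N\ge1$,

$$E\Big[\Big\|\frac1N\sum_{k=t}^{t+N-1}Z(k)-\bar Z\Big\|^2\,\Big|\,\mathcal F_t\Big]\le\varpi_N^2 .\tag{10}$$

For some $\kappa<\infty$ and $\rho\in(0,1)$, assume the following.

**(a2)** *$E[\|h_j(t+1)\|^4\mid\mathcal F_t]\le\kappa$, and $H(t)$ has long-run mean $R=\mathrm{bdiag}(R_1,\dots,R_J)$.*

**(a3)** *Every age process $d\in\{a_{ji},b_{ji}\}$ satisfies $\Pr[d(t+n)\ge n\mid\mathcal F_t]\le\kappa\rho^{2n}$ for all $t,n\ge0$. For each integer $M\geq1$, the sequence $\min(d(t),M)$ has a long-run mean.*

By the tail bound, these truncated means converge at rate $O(\rho^{2M})$. Their limits $\bar a_{ji},\bar b_{ji}$ are the *mean ages*. Ages may depend on one another and on the regressors. By (a2), a bounded MSD also bounds the excess MSE $E[(h_j^T(t+1)y_j(t))^2]$.

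*Remark 3 (Scope of the assumptions).* Condition (10) holds for i.i.d. square-integrable sequences and for periodic ones. Expanding the square shows that it also holds for bounded sequences with $E[Z(t+n)\mid\mathcal F_t]\to\bar Z$ uniformly. Hence (a2) covers the white Gaussian regressors analyzed in [1] and the bounded autoregressive ones simulated there. It excludes Gaussian autoregressions, whose conditional moments are unbounded. Standard links satisfying (a3) are listed below.

| Link behavior | Mean age |
|---|---|
| Constant delay $d$ | $d$ |
| One message every $P$ iterations | $(P-1)/2$ |
| Independent losses with probability $\pi<1$ | $\pi/(1-\pi)$ |
| Ergodic two-state Markov losses with rate $\pi$ and mean burst length $\ell$ | $\pi\ell$ |

## 5. Performance Analysis of D-LMS Tracking

For link weights $a=\{a_{ji}\}$ and $b=\{b_{ji}\}$, define $Jp\times Jp$ matrices by

$$[A[a]w]_j:=\frac c2\sum_i\big(a_{ij}[w]_j-a_{ji}[w]_i\big),\qquad [B[b]w]_j:=\frac c2\sum_ib_{ji}\big([w]_j-[w]_i\big).$$

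Write $\bar A:=A[\bar a]$ and $\bar B:=B[\bar b]$. For each distinct eigenvalue $\lambda$ of $L$, let the columns of $U_\lambda$ be a real orthonormal basis of the corresponding eigenspace of $L\otimes I_p$, with $U_0=J^{-1/2}1_J\otimes I_p$. The *damping matrices* are

$$\Gamma_\lambda:=U_\lambda^T\big(2R+\beta L_c-\bar A-\bar B\big)U_\lambda .\tag{11}$$

Since $U_0^T\bar A=0$ and $\bar BU_0=0$, one has $\Gamma_0=2\bar R$, where $\bar R:=J^{-1}\sum_jR_j$. Let $\Sigma$ be the set of real parts of the eigenvalues of $\Gamma_0$ and of all $\Gamma_\lambda/2$ with $\lambda>0$. The quantity that decides stability is

$$\gamma_*:=\min\Sigma .\tag{12}$$

### 5.1. Averaged Dynamics

Substituting (7) and (8) into (9) gives

$$z(t+1)=(I+\sqrt\mu\,\Omega)z(t)+\sqrt\mu\,\nu(t)+\mu f(t),\qquad \Omega:=\begin{bmatrix}0&-S\\S&0\end{bmatrix},\tag{13}$$

where

$$\nu(t):=\big[\xi_1(t)-\mu^{-1/2}1_J\otimes\zeta(t+1);\ S^\dagger\xi_2(t)\big],\qquad f:=\big[-(2H+L_c)y-f_1-\xi_2-\sqrt\mu f_2;\ S^\dagger f_2\big].$$

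The matrix $\Omega$ is skew-symmetric, so to leading order the disagreement among sensors oscillates without decay. Damping appears only at order $\mu$, and so does the effect of the ages. Both will be described by

$$D[H,a,b]:=\mathrm{bdiag}\big(2H+(1+\beta)L_c-B[b],\ -S^\dagger A[a]S\big),\qquad \bar D:=D[R,\bar a,\bar b].$$

All such matrices are regarded as operators on $\mathcal Z$.

The eigenvalues of $\Omega$ are $\iota\omega$, with $\omega=0$ or $\omega=\pm\sqrt{c\lambda}$ for $\lambda>0$. Orthonormal bases of its eigenspaces are $V_0=[U_0;0]$ and $V_{\pm\sqrt{c\lambda}}=[U_\lambda;\mp\iota U_\lambda]/\sqrt2$. Set

$$P_\omega:=V_\omega V_\omega^*,\qquad D_1:=\bar D+\Omega^2/2,\qquad D_0:=\sum_\omega P_\omega D_1P_\omega,\qquad \Psi:=e^{\sqrt\mu\,\Omega-\mu D_0}.$$

**Lemma 4.** *The real matrix $D_0$ commutes with $\Omega$. Its blocks $V_\omega^*D_0V_\omega$ equal $\Gamma_0$ for $\omega=0$ and $\Gamma_\lambda/2$ for $\omega=\pm\sqrt{c\lambda}\neq0$. There is a real matrix $W$, independent of $\mu$, such that $\Upsilon:=I+\sqrt\mu\,W$ and $\Phi:=\Upsilon\Psi\Upsilon^{-1}$ satisfy, for small $\mu$,*

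$$\|\Phi-(I+\sqrt\mu\,\Omega-\mu\bar D)\|\le C\mu^{3/2}.\tag{14}$$

*Proof.* Commutation is immediate. For $\lambda>0$, use $SU_\lambda=\sqrt{c\lambda}\,U_\lambda$ and $\Omega^2=-\mathrm{bdiag}(L_c,L_c)$ to get

$$V_\omega^*D_1V_\omega=\tfrac12U_\lambda^T\big(2R+(1+\beta)L_c-\bar B-\bar A\big)U_\lambda-\tfrac{c\lambda}2I=\tfrac12\Gamma_\lambda .$$

For $\omega=0$ the block is $2U_0^TRU_0=\Gamma_0$.

Take $W:=\sum_{\omega\ne\omega'}P_\omega D_1P_{\omega'}/(\iota(\omega-\omega'))$. Both $W$ and $D_0$ are real, because $P_{-\omega}$ is the complex conjugate of $P_\omega$. Moreover, $\Omega W-W\Omega=D_1-D_0$. Hence

$$\Phi=I+\sqrt\mu\,\Omega+\mu\big(\Omega^2/2-D_0+W\Omega-\Omega W\big)+O(\mu^{3/2}),$$

and the coefficient of $\mu$ equals $-\bar D$. ∎

Next, we separate the part of $f$ that is driven directly by noise. Let $\phi^\circ,\psi^\circ,f_1^\circ,f_2^\circ$ be given by (4)–(5) with $\delta$ replaced by $\xi_1$ and $g_{ji}$ by $-\frac c2\eta_{ji}$. Put $u:=[-f_1^\circ-\xi_2;\ S^\dagger f_2^\circ]$, and *define* the remainder $r(t)$ by

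$$z(t+1)=\Phi z(t)+\sqrt\mu\,\nu(t)+\mu u(t)+\mu r(t).\tag{15}$$

For real $\gamma\notin\Sigma$, let $\Pi_+$ be the spectral projector of $D_0$ for the eigenvalues with real part above $\gamma$, and let $\Pi_-:=I-\Pi_+$. Define the Green's function

$$G(n):=\Upsilon\Psi^n\Pi_+\Upsilon^{-1}\quad(n\ge0),\qquad G(n):=-\Upsilon\Psi^n\Pi_-\Upsilon^{-1}\quad(n<0).$$

Since $\Psi^n=e^{n\sqrt\mu\Omega}e^{-n\mu D_0}$ and the first factor is orthogonal, there is $\alpha>0$, independent of $\mu$, such that

$$\|G(n)\|\le Ce^{-\gamma\mu n-\alpha\mu|n|}.\tag{16}$$

Also, $G(n+1)=\Phi G(n)$ for $n\ne-1$, and $G(0)=\Phi G(-1)+I$.

The key estimate, proved in Appendix A, says that the accumulated effect of $r$ is small.

**Lemma 5.** *Under (a1)–(a3), $\|u(t)\|_E\le C\sigma$. Moreover, for every $\gamma\notin\Sigma$ and $\theta>0$ there is $\mu_0>0$, independent of the initial state and the disturbances, with the following property. If $\mu<\mu_0$, $t_1\le\infty$, and $\|z(k)\|_E+\sigma\le Ke^{-\gamma\mu k}$ for $0\le k\le t_1$, then*

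$$\Big\|\mu\sum_{k=0}^{t_1}G(t-1-k)\,r(k)\Big\|_E\le\theta Ke^{-\gamma\mu t},\qquad 0\le t\le t_1.\tag{17}$$

### 5.2. MSE Stability

**Proposition 6.** *Assume (a1)–(a3), and let $\gamma_-<\gamma_*<\gamma_+$. There is $\mu_0>0$ such that the following hold for every $\mu\in(0,\mu_0)$.*

*(i) Without disturbances, $\|z(t)\|_E\le Ce^{-\gamma_-\mu t}\|z(0)\|_E$.*

*(ii) If $\gamma_->0$, then $\|z(t)\|_E\le Ce^{-\gamma_-\mu t}\|z(0)\|_E+C\sigma/\sqrt\mu$.*

*(iii) For any disturbances and initial multipliers, and for all initial estimates outside a proper affine subspace of $\mathbb R^{Jp}$,*

$$\limsup_{t\to\infty}e^{2\gamma_+\mu t}\,\mathrm{MSD}(t)=\infty .$$

*In particular, at all sufficiently small step-sizes D-LMS is MSE stable if $\gamma_*>0$, and exponentially unstable from almost every initial estimate if $\gamma_*<0$.*

*Proof.* For $\gamma<\gamma_*$ one has $\Pi_-=0$. Thus $G(n)=\Phi^n$ for $n\ge0$ and $G(n)=0$ for $n<0$, and (15) gives

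$$z(t)=\Phi^tz(0)+\sum_{k<t}\Phi^{t-1-k}\big(\sqrt\mu\,\nu(k)+\mu u(k)\big)+\mu\sum_{k<t}\Phi^{t-1-k}r(k).\tag{18}$$

(i) Take $\gamma=\gamma_-$, a finite $t_1$, and $K:=\max_{t\le t_1}e^{\gamma\mu t}\|z(t)\|_E$. Here $\sigma=0$ and $\nu=u=0$. By (16), (18), and Lemma 5 with $\theta=1/2$, one has $K\le C\|z(0)\|_E+K/2$. The resulting bound on $K$ is independent of $t_1$.

(ii) By (i) and linearity, it suffices to treat the zero-state response. Take $\gamma=0$ and $K:=\sigma+\max_{t\le t_1}\|z(t)\|_E$. The first sum in (18) is bounded by $C\sigma/\sqrt\mu$. Hence $K\le C\sigma/\sqrt\mu+K/2$, which proves the claim.

(iii) Choose $\gamma\in(\gamma_*,\gamma_+)\setminus\Sigma$, so that $\Pi_-\ne0$. The projector $\Pi_-$ commutes with $\Omega$, and the vectors $[w;0]$ and $\Omega[w;0]=[0;Sw]$ together span $\mathcal Z$. There is therefore a unit vector $z_0=[w;0]$, independent of $\mu$, with $\Pi_-z_0\ne0$.

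Consider the initial estimates for which $\|y(t)\|_E=O(e^{-\gamma\mu t})$ as $t\to\infty$. By linearity they form an affine subspace, possibly empty. If this subspace were all of $\mathbb R^{Jp}$, subtracting two solutions would show that the zero-input response from $z_0$ obeys the same bound. We show that this is impossible for small $\mu$.

Suppose that response has $\|y(t)\|_E=O(e^{-\gamma\mu t})$, with a constant that may depend on $\mu$. By (9), so does $\delta$. By (4)–(6) and inequality (A.2) of Appendix A, so do $\phi$, $g$, $\psi$, and $f_1$. By (8) and (A.1), so does $q$. Hence $K:=\sup_te^{\gamma\mu t}\|z(t)\|_E$ is finite. We claim that

$$z(t)=G(t)z_0+\mu\sum_{k=0}^\infty G(t-1-k)\,r(k).\tag{19}$$

The difference $\tilde z(t)$ of the two sides satisfies $\tilde z(t+1)=\Phi\tilde z(t)$, and $\tilde z(0)$ lies in the range of $\Upsilon\Pi_-$. Thus $\tilde z(0)=-G(-t)\tilde z(t)$ for $t\ge1$. Also, $\|\tilde z(t)\|_E=O(e^{-\gamma\mu t})$ by (16) and (17). Letting $t\to\infty$ and using (16) gives $\tilde z(0)=0$, which proves (19).

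For $\theta\le1/2$, (17) and (19) imply $K\le C+\theta K$, so $K\le2C$ with $C$ independent of $\theta$. At $t=0$ they imply

$$\|\Upsilon\Pi_-\Upsilon^{-1}z_0\|=\|z_0-G(0)z_0\|\le2C\theta .$$

The left-hand side tends to $\|\Pi_-z_0\|>0$ as $\mu\to0$. Choosing first $\theta$ and then $\mu_0$ small gives a contradiction. The subspace is therefore proper, and (iii) follows because $\gamma<\gamma_+$. ∎

Parts (i) and (iii) determine the rate. Without disturbances and for almost every initial estimate, $\limsup_tt^{-1}\log\mathrm{MSD}(t)=-2\mu\gamma_*+o(\mu)$. Note also that $\gamma_*>0$ requires $\bar R\succ0$. Given this, the criterion takes simple forms.

**Corollary 7.** *Assume (a1)–(a3) and $\bar R\succ0$.*

*(i) For any mean ages, $\gamma_*>0$ whenever $\beta>\|\bar A+\bar B\|/(c\lambda_2)$.*

*(ii) If every link has $\bar a_{ji}=\bar a_{ij}$, $\bar b_{ji}=\bar b_{ij}$, and $(\bar a_{ji}+\bar b_{ji})/2<\beta$, then $\gamma_*>0$.*

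*(iii) If all links have the same mean ages $\bar a,\bar b$, and $\bar d:=(\bar a+\bar b)/2$, then $\gamma_*$ has the sign of $\bar d_*-\bar d$, where*

$$\bar d_*:=\beta+\min_{\lambda>0}\frac{2\lambda_{\min}(U_\lambda^TRU_\lambda)}{c\lambda}.\tag{20}$$

*(iv) Let $\beta=1$, let all $R_j\succ0$, and let messages be lost independently with a common probability $\pi<1$. If $\pi\le1/2$, then $\gamma_*>0$ for every connected graph and every $c$. If $\pi>1/2$, then on every connected graph $\gamma_*<0$ for all sufficiently large $c$.*

*Proof.* In all cases $\Gamma_0\succ0$. Let $\lambda>0$. In (i), the symmetric part of $\Gamma_\lambda$ is at least $(\beta c\lambda_2-\|\bar A+\bar B\|)I\succ0$. In (ii), $\beta L_c-\bar A-\bar B$ is a Laplacian with positive edge weights, so it is positive definite on $\mathrm{range}(L_c)$. In (iii), $\Gamma_\lambda=2U_\lambda^TRU_\lambda+c(\beta-\bar d)\lambda I$ is symmetric, and (20) follows. In (iv), $\bar d=\pi/(1-\pi)$, while $\bar d_*>1$ and $\bar d_*\to1$ as $c\to\infty$. ∎

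*Remark 8 (Comparison with [1]).* The hypotheses of [1, Proposition 10] imply (a1)–(a3) with zero ages, $\beta=1$, and $R_j\succ0$. Its bounded-error conclusion thus follows from Corollary 7(ii) and Proposition 6(ii). Even for instantaneous links, the present result dispenses with Gaussianity, whiteness, independence of the noises, local invertibility, and the autoregressive parameter model. As in [1], the bound $\mu_0$ is not given explicitly.

### 5.3. MSE Performance in Steady-State

Evaluating the error, rather than bounding it, requires a noise model.

**(a4)** *The ages are jointly stationary and $E[H(t)]=R$. Link noise is stored with its message, so that $\eta_{ji}(t)=\chi_{ji}(t-a_{ji}(t))$ and $\bar\eta_{ji}(t)=\bar\chi_{ji}(t-b_{ji}(t))$. Conditioned on all regressors and ages, the variables $\epsilon_j(t),\zeta(t),\chi_{ji}(t),\bar\chi_{ji}(t)$ are zero-mean and uncorrelated across types, sensors, links, and time. Their conditional covariances are the constants $\sigma_{\epsilon_j}^2,R_\zeta,R_{\eta_{ji}},R_{\eta_{ji}}$, respectively.*

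The parameter is then a random walk, or a constant if $R_\zeta=0$. Reusing a message multiplies the accumulated variance of its noise by

$$\tau_{ji}:=1+2\sum_{n\ge1}\Pr[a_{ji}(t+n)=a_{ji}(t)+n].$$

This factor equals $1$ for constant delays and $(1+\pi)/(1-\pi)$ for independent losses. Define

$$Q_\epsilon:=4\mu\,\mathrm{bdiag}(\sigma_{\epsilon_j}^2R_j),\qquad [Q_\eta w]_j:=\frac{c^2}4\sum_i\big(\tau_{ji}R_{\eta_{ji}}+\tau_{ij}R_{\eta_{ij}}\big)\big([w]_j-[w]_i\big),$$

$$Q_0:=U_0^TQ_\epsilon U_0+\frac J\mu R_\zeta,\qquad Q_\lambda:=U_\lambda^T\Big(Q_\epsilon+\frac{Q_\eta}{c\lambda}\Big)U_\lambda\quad(\lambda>0).$$

The overall noise level is $\bar\sigma^2:=\mu\max_j\sigma_{\epsilon_j}^2+\max_{j,i}\mathrm{tr}R_{\eta_{ji}}+\mathrm{tr}(R_\zeta)/\mu$. The next result is proved in Appendix B.

**Proposition 9.** *Assume (a1)–(a4) and $\gamma_*>0$. Let $Y_\lambda$ be the unique solution of $\Gamma_\lambda Y_\lambda+Y_\lambda\Gamma_\lambda^T=Q_\lambda$, and let $Y:=\sum_\lambda U_\lambda Y_\lambda U_\lambda^T$. Then, for small $\mu$,*

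$$\limsup_{t\to\infty}\big\|E[y(t)y^T(t)]-Y\big\|\le\vartheta(\mu)\,\bar\sigma^2,\tag{21}$$

*where $\vartheta(\mu)\to0$ as $\mu\to0$, and $\vartheta$ does not depend on the noise covariances.*

The regressors enter $Y$ only through $R$. To leading order, dependent non-Gaussian regressors therefore give the same s.s. error as white Gaussian ones. For constant and random-walk parameters, this proves the s.s. agreement that [1] observed in simulations.

Now let $R_j=\bar R$, $\sigma_{\epsilon_j}^2=\sigma_\epsilon^2$, and $R_{\eta_{ji}}=\sigma_\eta^2I_p$, and let all links share $\bar a$, $\bar b$, and $\tau$. Then the s.s. MSD, up to $o(1)\bar\sigma^2$, is

$$\frac{\mu p\sigma_\epsilon^2}J+\frac{\mathrm{tr}(\bar R^{-1}R_\zeta)}{4\mu}+\frac1J\sum_{k=2}^J\mathrm{tr}\Big[\big(2\bar R+c(\beta-\bar d)\lambda_kI_p\big)^{-1}\Big(2\mu\sigma_\epsilon^2\bar R+\frac{c\tau\sigma_\eta^2}4I_p\Big)\Big].\tag{22}$$

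Link noise leaves an error floor that does not vanish with $\mu$. At $\bar d=\beta$, the observation-noise terms add up to $\mu p\sigma_\epsilon^2$, the leading-order error of a sensor working alone. Increasing $\beta$ by $\bar d$ returns these terms to their delay-free values.

For heterogeneous sensors with noise-free links, $J^{-1}\mathrm{tr}\,Y=\mu\mathcal M_\epsilon+\mathcal M_\zeta/\mu$. Here $\mathcal M_\zeta=\mathrm{tr}(\bar R^{-1}R_\zeta)/4$, and $\mathcal M_\epsilon$ is the value of $J^{-1}\mathrm{tr}\,Y$ at $\mu=1$ and $R_\zeta=0$. When both are positive, this leading-order error is minimized at $\mu^\star=(\mathcal M_\zeta/\mathcal M_\epsilon)^{1/2}$. This step-size is small, as (21) requires, when the drift is slow.

## 6. Numerical Examples

The values in this section are computed from the formulas above. They are not simulation results.

Let $J=20$, $R_j=I_p$, and $c=\beta=1$, with identical links. On a ring, $\lambda_J=4$, so $\bar d_*=1.5$ and the critical probability of independent losses is $0.6$. On the complete graph, $\lambda_J=20$, so $\bar d_*=1.1$ and the critical probability is $11/21$. At small step-sizes, both networks tolerate a constant delay of one iteration, and neither tolerates two. Both tolerate independent losses of $50\%$. Both are unstable under Markov losses of only $10\%$ with mean burst length $20$, because then $\bar d=2$.

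On the complete graph with observation noise only, (22) gives $0.136\,\mu p\sigma_\epsilon^2$ without losses and $\mu p\sigma_\epsilon^2$ at $\pi=1/2$. At $\pi=3/4$ the original algorithm is unstable. With $\beta=4$ it is stable and again attains $0.136\,\mu p\sigma_\epsilon^2$.

The criterion can be checked directly for $J=2$, $p=1$, $h_j^2(t)\equiv h^2$, and constant ages $a,b$. By (2)–(3), the noise-free difference $s_1-s_2$ has modes $e^{xt}$, where

$$\frac{e^x-2+e^{-x}}\mu+(1-e^{-x})\big[2h^2+\beta c(1+e^{-ax})\big]+\frac c2(1+e^{-ax})(1+e^{-bx})=0 .$$

The small roots are $x=\pm\iota\sqrt{2c\mu}-\mu[h^2+c(\beta-\bar d)]+O(\mu^{3/2})$. The bracket equals $\Gamma_2/2$, as (11) predicts.

## 7. Concluding Remarks

Under (a1)–(a3), and away from the borderline $\gamma_*=0$, the small-step-size stability of D-LMS depends on delays and losses only through the mean ages. Staleness and damping act at the same order in $\mu$. Reducing the step-size therefore cannot remove an instability with $\gamma_*<0$, whereas increasing $\beta$ can when $\bar R\succ0$. Under (a4), the same damping matrices give the leading s.s. error. The borderline case, an explicit $\mu_0$, and regressors with unbounded conditional moments are not settled here.

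## Appendices

### A. Proof of Lemma 5

Put $m(t):=Ke^{-\gamma\mu t}$, and assume $K>0$. We take $t_1$ finite. The infinite case follows by a limit, since the series in (17) converges absolutely by (16) and Step 2. For random vectors, $O(x)$ denotes a term with $\|\cdot\|_E\le Cx$. Constants do not depend on $K$, $t_1$, $\theta$, or the integers $M,N$ below. Let $\mu\le1$ be so small that $e^{|\gamma|\mu}\le\rho^{-1/2}$.

*Step 1: Conditional bounds.* By (a2),

$$\|H(t)w\|_E\le C\|w\|_E\quad\text{if $w$ is $\mathcal F_t$-measurable.}\tag{A.1}$$

For $1\le n\le t$, (a3) gives $\Pr[d(t)\ge n\mid\mathcal F_{t-n+1}]\le\kappa\rho^{2(n-1)}$. Therefore, for $0\le n\le t$,

$$\|\mathbb 1\{d(t)\ge n\}w\|_E\le C\rho^n\|w\|_E\quad\text{if $w$ is $\mathcal F_{t-n+1}$-measurable.}\tag{A.2}$$

By induction, $\phi(t)$, $g(t)$, $\psi(t)$, $\delta(t)$, and $z(t+1)$ are square-integrable and $\mathcal F_{t+1}$-measurable. Summing (A.2) over $n$ gives $\|u(t)\|_E\le C\sigma$. Moreover, $m(t-n)\le\rho^{-n/2}m(t)$. So if $w(k)=O(m(k))$ is $\mathcal F_{k+1}$-measurable for $k\le t$, then for every $M\ge0$,

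$$\sum_{n=M}^t\|\mathbb 1\{d(t)\ge n\}w(t-n)\|_E\le C\rho^{M/2}m(t).\tag{A.3}$$

*Step 2: The state changes slowly.* Let $\Delta:=\max_{k\le t_1}\|\delta(k)\|_E/m(k)$, and let $t\le t_1$. By (A.3), $\phi(t)$ and $f_2(t)$ are $O(\Delta m(t))$. By (6) and (A.3), $g(t)$, $\psi(t)$, and $f_1(t)$ are $O((1+\sqrt\mu\Delta)m(t))$. Inserting (7) into (8) yields $\Delta\le C(1+\mu\Delta)$, so $\Delta\le C$ for small $\mu$. Equations (6)–(9) and (13)–(15) now give

$$\begin{aligned}\delta(t)-\xi_1(t)&=-Sq(t)+O(\sqrt\mu\,m(t)),\\ g_{ji}(t)+\tfrac c2\eta_{ji}(t)&=\tfrac c2\big(y_j(t)-y_i(t)\big)+O(\sqrt\mu\,m(t)),\\ z(t+1)-z(t)&=O(\sqrt\mu\,m(t)),\\ r(t)&=f(t)-u(t)+\bar Dz(t)+O(\sqrt\mu\,m(t)).\end{aligned}\tag{A.4}$$

In particular, $r(t)=O(m(t))$.

*Step 3: Truncating the ages.* Fix integers $1\le M\le N$, and let $\mu N\le1$. Then $m$ varies by a bounded factor over $N$ steps. Let $M\le k\le t_1$ and $\varepsilon:=\rho^{M/2}+M^2\sqrt\mu$. In the sums defining $\phi-\phi^\circ$ and $\psi-\psi^\circ$, apply (A.4) to the first $M$ terms and (A.3) to the rest. This gives

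$$\begin{aligned}\phi_{ji}(k)-\phi^\circ_{ji}(k)&=-\min(a_{ji}(k),M)\,[Sq(k)]_i+O(\varepsilon m(k)),\\ \psi_{ji}(k)-\psi^\circ_{ji}(k)&=\tfrac c2\min(b_{ji}(k),M)\big(y_i(k)-y_j(k)\big)+O(\varepsilon m(k)).\end{aligned}$$

Let $D_M(k):=D[H(k),\min(a(k),M),\min(b(k),M)]$, with minima taken entrywise. By (5) and the definitions of $f$ and $u$,

$$f(k)-u(k)=-D_M(k)z(k)+O(\varepsilon m(k)).$$

The matrix $D[\cdot]$ is affine in its arguments. Hence $D_M(k)$ has a long-run mean $\bar D_M$, with some modulus $\varpi_{M,N}$ in (10), and $\|\bar D-\bar D_M\|\le C\rho^{2M}$. Thus

$$r(k)=-\big(D_M(k)-\bar D_M\big)z(k)+O(\varepsilon m(k)).\tag{A.5}$$

For $k<M$, the same identity holds with error $O(Mm(k))$, by Step 2 and (A.1).

*Step 4: Averaging over a block.* On a block $l\le k<l+N$ within $[0,t_1]$, write $z(k)=z(l)+(z(k)-z(l))$ in (A.5). Since $z(l)$ is $\mathcal F_l$-measurable, (10) bounds its total contribution by $N\varpi_{M,N}m(l)$. The difference $z(k)-z(l)$ is $\mathcal F_k$-measurable and is $O(N\sqrt\mu\,m(l))$. By (A.1), it contributes $O(MN\sqrt\mu\,m(l))$ per term. At most $M$ indices satisfy $k<M$. Consequently,

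$$\Big\|\sum_{k=l}^{l+N-1}r(k)\Big\|_E\le CN\varepsilon'm(l),\qquad \varepsilon':=\rho^{M/2}+\frac{M^2}N+\varpi_{M,N}+MN\sqrt\mu .\tag{A.6}$$

*Step 5: Summing the blocks.* Divide each of $[0,t-1]$ and $[t,t_1]$ into blocks of length $N$ and one leftover piece of length less than $N$. On a block starting at $l$, replace $G(t-1-k)$ by $G(t-1-l)$. No block crosses the jump of $G$, and $\|\Phi-I\|\le C\sqrt\mu$. By (16), the replacement costs $O(N^2\sqrt\mu\,m(t)e^{-\alpha\mu|t-l|})$. Together with (A.6), this shows that the block contributes $O(N\varepsilon'm(t)e^{-\alpha\mu|t-l|})$.

The factors $e^{-\alpha\mu|t-l|}$ sum over the blocks to at most $C/(N\mu)$. The leftover pieces contribute $O(Nm(t))$. The left-hand side of (17) is therefore at most $C(\varepsilon'+N\mu)m(t)$. Choosing first $M$, then $N$, and finally $\mu_0$ makes the coefficient smaller than $\theta$. ∎

### B. Proof of Proposition 9

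By Proposition 6(i), the initial state does not affect (21), so let $z(0)=0$. Fix $\gamma\in(0,\gamma_*)$. Then $\|\Phi^k\|+\|\Psi^k\|\le Ce^{-\gamma\mu k}$. Also, $\sigma\le C\bar\sigma$.

*Step 1: Noise correlations.* Let $\mathcal G$ be generated by all regressors and ages. Put $\xi:=[\xi_1;\eta]$ and $\Xi(k,l):=E[\xi(k)\xi^T(l)\mid\mathcal G]$. For $k>l\ge0$, this matrix vanishes unless the same message is in use at both times. That forces some age at time $k$ to be at least $k-l$. By (a3), and by (a2) when $k=l$,

$$\|\Xi(k,l)\|_E\le C\bar\sigma^2\rho^{|k-l|}.\tag{B.1}$$

By (a4), $\nu$ is zero-mean and wide-sense stationary. Its autocovariance $R_\nu(n):=E[\nu(t+n)\nu^T(t)]$ obeys $\|R_\nu(n)\|\le C\bar\sigma^2\rho^{|n|}$, and

$$Q:=\sum_{n\in\mathbb Z}R_\nu(n)=\mathrm{bdiag}\big(Q_\epsilon+\mu^{-1}1_J1_J^T\otimes R_\zeta,\ S^\dagger Q_\eta S^\dagger\big)+O(\mu\bar\sigma^2).\tag{B.2}$$

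The last term comes from $\bar\eta$. It follows that $z^\circ(t):=\sqrt\mu\sum_{k<t}\Phi^{t-1-k}\nu(k)$ satisfies $\|z^\circ(t)\|_E\le C\bar\sigma$.

*Step 2: Reduction to $z^\circ$.* By definition, $u(k)=\sum_{n=0}^kF_n(k)\xi(k-n)$. The matrices $F_n(k)$ are $\mathcal G$-measurable and bounded, and they vanish unless some age at time $k$ is at least $n$. Hence $\|F_n(k)\|_E\le C\rho^n$. Conditioning on $\mathcal G$ and applying the Cauchy–Schwarz inequality with (B.1) gives

$$\Big\|\sum_{k=n}^{t-1}\Phi^{t-1-k}F_n(k)\xi(k-n)\Big\|_E^2\le C\rho^n\bar\sigma^2\sum_{k,l<t}e^{-\gamma\mu(2t-k-l)}\rho^{|k-l|}\le\frac{C\rho^n\bar\sigma^2}\mu .$$

Taking square roots and summing over $n$ shows that the $u$-term in (18) is $O(\sqrt\mu\,\bar\sigma)$.

Now apply Lemma 5 with exponent $0$, $\theta\le1/2$, and $K:=\sigma+\max_{t\le t_1}\|z(t)\|_E$. Equation (18) gives $K\le C\bar\sigma+\theta K$, so $K\le C\bar\sigma$. Hence

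$$\sup_t\|z(t)-z^\circ(t)\|_E\le C(\theta+\sqrt\mu)\bar\sigma .\tag{B.3}$$

Here $\theta$ may be taken arbitrarily small as $\mu\to0$, uniformly in the noise covariances.

*Step 3: The covariance of $z^\circ$.* As $t\to\infty$, this covariance converges to

$$\mu\sum_{k,l\ge0}\Phi^kR_\nu(l-k)(\Phi^l)^T.$$

Replace both powers by $\Psi^{\min(k,l)}$. This is justified by the bounds

$$\|\Phi^k-\Phi^l\|\le C\sqrt\mu\,|k-l|e^{-\gamma\mu\min(k,l)},\qquad \|\Phi^k-\Psi^k\|\le C\sqrt\mu\,e^{-\gamma\mu k},$$

which show that the total error is $O(\sqrt\mu\,\bar\sigma^2)$. The result is $Z:=\mu\sum_{k\ge0}\Psi^kQ(\Psi^k)^T$. It satisfies $\|Z\|\le C\bar\sigma^2$ and $Z=\Psi Z\Psi^T+\mu Q$.

Put $Z_{\omega\omega'}:=V_\omega^*ZV_{\omega'}$ and $\Lambda_\omega:=V_\omega^*D_0V_\omega$. Then

$$Z_{\omega\omega'}=e^{\iota\sqrt\mu(\omega-\omega')}e^{-\mu\Lambda_\omega}Z_{\omega\omega'}e^{-\mu\Lambda_{\omega'}^T}+\mu V_\omega^*QV_{\omega'}.$$

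For $\omega\ne\omega'$, this implies $|1-e^{\iota\sqrt\mu(\omega-\omega')}|\,\|Z_{\omega\omega'}\|\le C\mu\bar\sigma^2$, so $Z_{\omega\omega'}=O(\sqrt\mu\,\bar\sigma^2)$. For $\omega=\omega'$, it implies

$$\Lambda_\omega Z_{\omega\omega}+Z_{\omega\omega}\Lambda_\omega^T=V_\omega^*QV_\omega+O(\mu\bar\sigma^2).$$

By Lemma 4 and (B.2), the pair $(\Lambda_\omega,V_\omega^*QV_\omega)$ equals $(\Gamma_0,Q_0)$ for $\omega=0$ and $(\Gamma_\lambda/2,Q_\lambda/2)$ otherwise, up to $O(\mu\bar\sigma^2)$ in the second entry. These Lyapunov operators are invertible because $\gamma_*>0$. Hence $Z_{\omega\omega}=Y_\lambda+O(\mu\bar\sigma^2)$.

Each of the two frequencies $\pm\sqrt{c\lambda}\neq0$ contributes $\frac12U_\lambda Y_\lambda U_\lambda^T$ to the upper left block of $Z$, and $\omega=0$ contributes $U_0Y_0U_0^T$. That block is therefore $Y+O(\sqrt\mu\,\bar\sigma^2)$. Together with (B.3), this proves (21). ∎
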